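# Local Differential Privacy for Sampling Without a Reference Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally private sampler lets a user release a synthetic record resembling their own distribution $P$ without trusting the recipient. Existing samplers stay close to a reference distribution $Q$ that the user must know in advance. Yet a good reference is often the very thing the data are being collected to learn.

We remove this requirement. The user privatizes a random *seed*, and the server later runs any reference on that seed. On infinite domains, over all pairs $P\le\kappa Q$ with $\kappa$ an integer, this scheme is exactly minimax optimal among reference-free $\varepsilon$-private schemes. Its total variation error is at most $\sqrt{2\kappa/e^\varepsilon}$. Suppose next that the users are independent draws, each bounded by $\kappa$ times their mean, and that this mean is one of $K$ candidates. Then one seed per user suffices to learn the mean, at a rate that is optimal for worst-case classes when $\max(4,e^\varepsilon)\le\kappa\le\log_2K$. Finally, for autoregressive models we give a sequential protocol with linearly many model calls per user. It trains the reference on the private releases using any low-regret next-token learner. It needs a comparator with bounded log-loss and a budget exceeding $\log\kappa$ by logarithmic terms.

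## I. INTRODUCTION

In this paper we study private sampling when the user has no public model to imitate. Husain, Balle, Cranko and Nock [1] obtain privacy by projecting the user's distribution onto a *mollifier*, a set of distributions with bounded ratio to a reference $Q_0$. They suggest learning $Q_0$ from public data. A mode that $Q_0$ misses cannot be recovered, and replacing $Q_0$ means asking the user for a new release.

Our main contribution is to show that mollification can be carried out by the server, after the release. A single private message yields a sample for every reference at once. We determine exactly how much accuracy this costs.

Because the message does not depend on the reference, the reference can be learned from the messages themselves. The cost of privacy is then governed by the heterogeneity $\kappa$ of the users and by the size of the model class, whatever the dimension of the domain. For long sequences our seeds are expensive to process, so we also give an efficient protocol in which users improve the reference one after another.

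We first present the sampler and its guarantees, then discuss earlier work and compare the bounds. All proofs are in the appendix.

## II. METHOD

Distributions are identified with densities with respect to a fixed $\sigma$-finite measure $\mu$ on a standard Borel space $\mathcal X$, such as counting or Lebesgue measure. Logarithms are natural and $\varepsilon>0$. An encoder $A$ is *$\varepsilon$-private* if

$$\Pr[A(P)\in S]\le e^\varepsilon\Pr[A(P')\in S]\qquad\text{for all }P,P',S.$$

Public randomness counts as part of the message. As in [1], the input $P$ is the distribution the user holds, for example an empirical distribution or a fitted model.

For $\kappa\ge1$, the mass of $P$ that does not fit under $\kappa Q$ is

$$\Delta_\kappa(P,Q)=\int(P-\kappa Q)_+\,d\mu .$$

Every distribution $M\le\kappa Q$ has $\mathrm{TV}(P,M)\ge\Delta_\kappa(P,Q)$. This quantity is our benchmark.

**Definition 1.** A *reference-free sampler* consists of an $\varepsilon$-private encoder that sees only $P$ and a decoder that sees only the message and a reference $Q$. The law of the decoder's output is written $M_{P,Q}$.

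**Constructing private seeds.** Let $G(f)=\{(x,t):0<t\le f(x)\}$ be the region under the graph of $f$. Write $|\cdot|$ for area, meaning $\mu\times$Lebesgue measure, so that $|G(P)|=1$ for every $P$. For $\pi\in(0,1)$ put

$$\lambda=-\log(1-\pi),\qquad Z=1+(e^\varepsilon-1)\pi,\qquad\theta=e^\varepsilon\pi/Z .$$

```
Algorithm 1  PrivateSeed(ε, π)
user, with input P:
    outside G(P), draw a Poisson process of intensity λ
    inside G(P), with probability θ draw a Poisson process of
        intensity λ conditioned to be nonempty; otherwise draw nothing
    send the resulting point set Π ⊂ X × (0,∞)
server, with reference Q:
    return the x of the point (x,t) ∈ Π that minimizes t/Q(x)
```

On a finite domain only the lowest point above each symbol matters. The server is then performing Gumbel-max sampling from its own model, with noise supplied by the user. Define

$$c(\kappa,\pi)=\frac{1+(e^\varepsilon-1)\bigl(1-(1-\pi)^\kappa\bigr)}{\kappa\bigl(1+(e^\varepsilon-1)\pi\bigr)},\qquad c^*(\kappa)=\max_{\pi\in[0,1]}c(\kappa,\pi).\tag{1}$$

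At $\pi\in\{0,1\}$ the user sends nothing and the server samples from $Q$.

**Theorem 2.** *PrivateSeed is $\varepsilon$-private. For all $P$, $Q$ and $\kappa\ge1$, almost everywhere,*

$$M_{P,Q}\ \ge\ c(\kappa,\pi)\min(P,\kappa Q).\tag{2}$$

*For integer $\kappa$, the maximizing $\pi$ in (1) gives, for all $P$ and $Q$,*

$$\mathrm{TV}(P,M_{P,Q})\le\Delta_\kappa(P,Q)+\sqrt{2\kappa/e^\varepsilon}.\tag{3}$$

Inequality (2) guarantees mode capture on every measurable set. Inequality (3) has two immediate consequences.

- Every member of the relative $\varepsilon$-mollifier of [1] is at most $e^{\varepsilon/2}Q_0$. Take $\kappa=\lceil e^{\varepsilon/2}\rceil$. At the *same* budget, one seed comes within $2e^{-\varepsilon/4}$ of the best total variation error in that mollifier, for every $Q_0$.
- Every $\varepsilon'$-private sampler $B$ satisfies $B(P)\le e^{\varepsilon'}B(P_0)$ for any fixed $P_0$. Decoding with $Q=B(P_0)$ matches the error of $B$ on every input, up to $2e^{-(\varepsilon-\varepsilon')/2}$. The same seed works for all such $B$.

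**Private seeds are optimal.** Call $\mathcal X$ *infinite* if it contains infinitely many disjoint sets of finite positive measure.

**Theorem 3.** *Let $\mathcal X$ be infinite. For every reference-free sampler there is a probability measure $\nu$ on $[0,1]$ such that, for all integers $\kappa\ge1$,*

$$\inf_{P\le\kappa Q}M_{P,Q}(\{P>0\})\ \le\ \int c(\kappa,\pi)\,d\nu(\pi).$$

By (2), PrivateSeed with a public $\pi\sim\nu$ achieves the right-hand side. So every reference-free sampler is matched in the worst case, at all integers $\kappa$ simultaneously, by a mixture of private seeds.

**Corollary 4.** *Let $\mathcal X$ be infinite and $\kappa\ge2$ an integer, and write $c^*=c^*(\kappa)$. For every convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$,*

$$\inf_{\text{reference-free}}\ \sup_{P\le\kappa Q}D_f(P\|M_{P,Q})=c^*f(1/c^*)+(1-c^*)f(0).$$

*One private seed attains this for all $f$. For fixed $\kappa$ and $\varepsilon\to\infty$, we have $1-c^*\sim(\kappa-1)\sqrt{2/(\kappa e^\varepsilon)}$.*

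The message in Algorithm 1 is long. Public randomness shortens it at a small cost.

**Proposition 5.** *For $\kappa\ge1$ there is a public-coin reference-free sampler in which the user sends one of $\lceil\sqrt{\kappa e^\varepsilon}\rceil$ symbols and $M_{P,Q}\ge(1-2\sqrt{\kappa/e^\varepsilon})\min(P,\kappa Q)$ for all $P,Q$.*

**When nobody knows the reference.** Now $n$ users send independent seeds $\Pi_i$. The server has a class $\mathcal Q$ of $K\ge2$ candidates, which the users need not know. It picks $\hat Q\in\mathcal Q$ to maximize the number of seeds meeting $G(\kappa\hat Q)$, and decodes each $\Pi_i$ with $\hat Q$ to obtain $Y_i$.

**Theorem 6.** *Let $\kappa\ge1$ and $\lambda=(\kappa e^\varepsilon)^{-1/2}$. For arbitrary $P_1,\dots,P_n$, the outputs can be coupled with independent draws $X_i\sim P_i$ so that*

$$\frac1n\sum_i\Pr[Y_i\ne X_i]\ \le\ \min_{Q\in\mathcal Q}\frac1n\sum_i\Delta_\kappa(P_i,Q)+3\sqrt{\kappa/e^\varepsilon}+\frac{\log K}{n}.$$

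When the right-hand side is small, the synthetic dataset is a genuine dataset with a few rows changed.

From here on, $P_1,\dots,P_n$ are independent copies of a random distribution $P$, and $\bar P=\mathbb EP$ is the population distribution. In this setting even a trusted curator cannot do much better than the seeds.

**Corollary 7.** *Suppose $\bar P\in\mathcal Q$. Consider any central algorithm that is $\varepsilon'$-differentially private under replacement of one $P_i$ and outputs $Y_1',\dots,Y_n'$. Let*

$$e_0=\frac1n\sum_i\mathbb E\,\mathrm{TV}\bigl(P_i,\mathrm{Law}(Y_i'\mid P_i)\bigr).$$

*For $\alpha\in(0,1)$, take $\kappa=e^{\varepsilon'}/\alpha$, $\varepsilon=\varepsilon'+\log(9/\alpha^3)$ and $n\ge(\log K)/\alpha$. Then the protocol of Theorem 6 has average mismatch probability at most $e_0+3\alpha$.*

**Learning at every budget.** If $e^\varepsilon$ is much smaller than $\kappa$, individual samples need not be accurate. The population can still be learned. Put

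$$V=\frac{e^\varepsilon(\kappa+e^\varepsilon)}{(e^\varepsilon-1)^2},\qquad\mathrm{opt}=\min_{Q\in\mathcal Q}\bigl\{\mathrm{TV}(\bar P,Q)+\mathbb E\,\Delta_\kappa(P,Q)\bigr\}.$$

In particular, $\mathrm{opt}=0$ if $\bar P\in\mathcal Q$ and $P\le\kappa\bar P$ almost surely.

**Theorem 8.** *(i) Let $\alpha,\beta\in(0,1)$. From $O(V\log(K/\beta)/\alpha^2)$ seeds with $\lambda=e^{-\varepsilon}$, the server can find $\hat Q$ with $\mathrm{TV}(\hat Q,\bar P)\le3\,\mathrm{opt}+\alpha$ with probability at least $1-\beta$.*

*(ii) Let $4\le\kappa\le\log_2K$ and $\alpha\le1/32$. There is a class of at most $K$ distributions on a finite domain with the following property. Any sequentially interactive $\varepsilon$-private protocol that achieves total variation error $\alpha$ with probability $0.9$ on all populations with $\mathrm{opt}=0$ needs*

$$n=\Omega\!\left(\frac{\kappa e^\varepsilon}{(e^\varepsilon-1)^2}\cdot\frac{\log K}{\alpha^2}\right).$$

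*This holds even if all users are promised to satisfy $P\le\kappa Q_0$ for a public $Q_0$.*

In a sequentially interactive protocol each user speaks once, with an encoder that may depend on earlier messages. The two bounds match when $e^\varepsilon\le\kappa$. In that range, neither a public reference nor sequential interaction improves the worst-case rate.

**Training the reference efficiently.** Let $\mathcal X=\Sigma^T$ with $\Sigma$ finite and $T\ge2$. Write $P(z)$ for the probability of a prefix $z$. Models are accessed through their next-token distributions.

The server runs an online learner, which publishes $Q_i$ and then receives a nonempty prefix $z_i$. The learner has *regret at most $R\ge0$ against $Q^*$* if, for every input sequence,

$$\sum_{i\le n}\log\frac{Q^*(z_i)}{Q_i(z_i)}\le R .$$

For example, the Bayesian mixture of $K$ models has $R=\log K$ against each of them.

```
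Algorithm 2  SelfTrain(learner, κ, γ)
for i = 1, ..., n do
    the learner publishes Q_i
    Q̃_i ← Q_i with each next-token law mixed with uniform at weight 1/T
    user i, with probability γ:
        z_i ← a prefix from Q̃_i, of length uniform on {1, ..., T}
    user i, otherwise:
        generate X_i ~ P_i token by token
        z_i ← the first prefix z with P_i(z) > 32κ·Q̃_i(z), or X_i if none
    the learner receives z_i;  Y_i ← any completion of z_i
end for
```

Write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ and $\Lambda_\kappa(P,Q)=\mathbb E_{x\sim P}\log_+\frac{P(x)}{\kappa Q(x)}$.

**Theorem 9.** *For $\kappa\ge1$ and $0<\gamma\le1/2$, SelfTrain is $\varepsilon$-private with $\varepsilon=\log(1+32\kappa T^2|\Sigma|/\gamma)$, whatever the learner does. Each user makes at most $T$ calls to each of the two models. Suppose the learner has regret at most $R$ against some $Q^*$ with $\min_xQ^*(x)\ge e^{-L}$, and set*

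$$\rho=\Lambda_1(\bar P,Q^*)+\mathbb E\Lambda_\kappa(P,Q^*)+2R/n+2\gamma L .$$

*Then, with independent $X_i\sim P_i$,*

$$\frac1n\sum_i\Pr[Y_i\ne X_i]\le\rho+\gamma,\qquad\frac1n\sum_i\mathbb E\,H^2(\bar P,Q_i)\le2\rho .$$

If $Q^*=\bar P$ and $P\le\kappa\bar P$, both $\Lambda$ terms vanish. A budget of $\log\kappa+O(\log(T|\Sigma|L/\alpha))$ then gives errors $O(R/n+\alpha)$. The term $R/n$ is what the regret bound would give on raw data.

The mechanism resembles boosting. A user whose sample has to be cut has exposed a prefix on which the reference is badly wrong, and a low-regret learner cannot be wrong in this way often.

## III. BASELINES AND RELATED WORK

Our main baseline is the minimax sampler of Park, Asoodeh and Lee [2], which assumes a known reference. Later work treats public priors [3], neighborhoods of a known distribution [4], Wasserstein loss [5] and joint release of several samples [6]. In each case the user is given the reference or the class that determines it. Private channel simulation [7] likewise needs a proposal distribution known to both sides. A different kind of universality, over the receiver's utility function, is studied in [8].

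Algorithm 1 builds on the Gumbel process [9] and the Poisson matching lemma [10]. Its two-level likelihood is a staircase mechanism in the sense of [11], and on point masses it is a relative of subset selection [12]. The proof of Theorem 3 uses the staircase decomposition. Sampling with a model known only to the decoder appears, without privacy, in [13]. Proposition 5 combines that idea with local hashing [14].

Locally private selection among $K$ hypotheses needs a number of users linear in $K$ in the worst case when each user has one record [15]. User-level results such as [16] concern identical or nearly identical users, and [17] highlights heterogeneity as an open direction. Theorem 8(i) can be viewed as sparse vector aggregation [18] applied to the regions $G(P)$, followed by a minimum distance estimate [19]. Part (ii) follows the method of [20].

Token-level mollification of language models appears in [21], with privacy accounted for by composition over tokens. Our stopping rule is in the spirit of privacy filters [22], but uses the realized likelihood ratio.

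## IV. RESULTS

We compare exact risks and proved rates, and report no experiments. The first row concerns $P\le\kappa Q$ for integer $\kappa\ge2$ on a continuous domain. The second assumes $\mathrm{opt}=0$, $\max(4,e^\varepsilon)\le\kappa\le\log_2K$, $\alpha\le1/32$ and a worst-case class.

| Task | Users know a reference | Users know none |
|---|---|---|
| Minimax TV error of one sample | $\frac{\kappa-1}{e^\varepsilon+\kappa-1}$ ([2], see also [6]) | $1-c^*(\kappa)$ |
| Users needed to learn $\bar P$ | $\Theta\bigl(\frac{\kappa e^\varepsilon\log K}{(e^\varepsilon-1)^2\alpha^2}\bigr)$ | the same |

For $\kappa=2$, the maximum in (1) is at $\pi=1/(1+e^{\varepsilon/2})$, and

$$1-c^*(2)=\frac1{1+e^{\varepsilon/2}} .$$

With a known reference the error is $1/(1+e^\varepsilon)$. Here, not knowing the reference costs exactly half the budget.

For large $\kappa$ the relative cost is much smaller. Error $\alpha$ needs a budget of about $\log\kappa+\log(1/\alpha)$ with a reference. Without one, $\log\kappa+2\log(1/\alpha)+\log2$ suffices.

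## V. DISCUSSION AND CONCLUSION

A reference distribution is needed to decode a private sample, but the user does not need it to make the release. It can be chosen later, changed without further privacy loss, or learned from the releases.

Several limits remain. Exact optimality is proved for integer $\kappa$ and one-sided bounds $P\le\kappa Q$. The lower bound in Theorem 8 is for a worst-case class, and need not be tight when $e^\varepsilon$ is much larger than $\kappa$. Algorithm 1 can take time exponential in the sequence length. Algorithm 2 avoids this, at the price of interaction and an extra $O(\log(T|\Sigma|L))$ in the budget. We do not know whether that extra term is necessary for a black-box learner.

## APPENDIX: PROOFS

### A. Proof of Theorem 2

Let $\mathsf P$ be the law of a Poisson process of intensity $\lambda$ on $\mathcal X\times(0,\infty)$. Under $\mathsf P$, the process meets $G(P)$ with probability $\pi$. The seed therefore has density

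$$\frac{1+(e^\varepsilon-1)\mathbf 1[\Pi\cap G(P)\ne\emptyset]}{Z}\tag{4}$$

with respect to $\mathsf P$. This lies in $[1/Z,e^\varepsilon/Z]$ for every $P$, which proves privacy.

Under $\mathsf P$, the map $(x,t)\mapsto(x,t/Q(x))$ on $\{Q>0\}$ produces a Poisson process of intensity $\lambda\,Q(dx)\,du$. Its first point $(Y,U)$ has independent coordinates $Y\sim Q$ and $U\sim\mathrm{Exp}(\lambda)$. If $U\le P(Y)/Q(Y)$, the corresponding point of $\Pi$ lies in $G(P)$. Reweighting by (4) gives

$$M_{P,Q}(y)\ge\frac{Q(y)}Z\,\psi\!\left(\frac{P(y)}{Q(y)}\right),\qquad\psi(r)=1+(e^\varepsilon-1)(1-e^{-\lambda r}).$$

The function $\psi$ is positive, increasing and concave, so $\psi(r)\ge\psi(\kappa)\min(r,\kappa)/\kappa$. Since $c(\kappa,\pi)=\psi(\kappa)/(\kappa Z)$, this proves (2). At $\pi\in\{0,1\}$ we have $c=1/\kappa$, and (2) is immediate.

Next,

$$1-c(\kappa,\pi)=\frac{\kappa-1+(e^\varepsilon-1)\bigl(\kappa\pi-1+(1-\pi)^\kappa\bigr)}{\kappa Z}\ \ge0 .\tag{5}$$

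Thus $\min(P,M_{P,Q})\ge c\min(P,\kappa Q)$. Integrating gives $\mathrm{TV}(P,M_{P,Q})\le\Delta_\kappa(P,Q)+1-c$.

For $\kappa=1$ we have $c=1$. For integer $\kappa\ge2$, use $\kappa\pi-1+(1-\pi)^\kappa\le\kappa^2\pi^2/2$ and $Z\ge e^\varepsilon\pi$ to get

$$1-c\le\frac1{e^\varepsilon\pi}+\frac{\kappa\pi}2 .$$

Taking $\pi=\sqrt{2/(\kappa e^\varepsilon)}$ proves (3). ∎

### B. Proofs of Theorem 3 and Corollary 4

Let $P_j$ be uniform on $B_j$, where $B_1,B_2,\dots$ are disjoint sets of finite positive measure. Fix $N$. For $j\le N$, let $w_j$ be the density of the message on input $P_j$ with respect to its law on input $P_1$. All integrals over messages $z$ use that law.

Put $m=\min_{j\le N}w_j$. By privacy, $w_j=m\,(1+(e^\varepsilon-1)v_j)$ almost everywhere, with $v_j\in[0,1]$. For $u\in[0,1]$, define

$$J(z,u)=\{j\le N:v_j(z)>u\},\qquad\pi(z,u)=|J(z,u)|/N .$$

Averaging the identities $\int w_j=1$ shows that $m(z)\bigl(1+(e^\varepsilon-1)\pi(z,u)\bigr)$ is a probability density in $(z,u)$. Let $\nu_N$ be the law of $\pi(z,u)$ under it. This law does not depend on $\kappa$.

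Let $s(\kappa)$ be the infimum in the theorem. For a $\kappa$-subset $S$ of $\{1,\dots,N\}$, put $Q_S=\kappa^{-1}\sum_{j\in S}P_j$. Then $P_j\le\kappa Q_S$ for $j\in S$. Given a message, the decoder's probabilities of the disjoint sets $B_j$ sum to at most one. Hence

$$\kappa s(\kappa)\le\sum_{j\in S}M_{P_j,Q_S}(B_j)\le\int\max_{j\in S}w_j=\iint m\,\bigl(1+(e^\varepsilon-1)\mathbf 1[S\cap J\ne\emptyset]\bigr).$$

Average over uniform $S$. Comparison with sampling with replacement gives

$$\Pr[S\cap J\ne\emptyset]\le1-(1-\pi)^\kappa+\kappa^2/N .$$

Since $\int m\le1$, we obtain

$$s(\kappa)\le\int c(\kappa,\pi)\,d\nu_N(\pi)+e^\varepsilon\kappa/N .$$

Let $\nu$ be a weak subsequential limit of $(\nu_N)$. Each $c(\kappa,\cdot)$ is continuous on $[0,1]$, so Theorem 3 follows.

For Corollary 4, put $F(s)=sf(1/s)+(1-s)f(0)$. By convexity, $F$ is continuous and nonincreasing on $(0,1]$.

If $P\le\kappa Q$, then (2) gives $P/M_{P,Q}\in[0,1/c^*]$. Bounding $f$ by its chord on this interval yields $D_f\le F(c^*)$. Conversely, data processing gives $D_f(P\|M)\ge F(M(\{P>0\}))$, interpreted as a limit at zero. Theorem 3 then shows that the supremum is at least $F(c^*)$.

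For the asymptotics, (5) tends to zero at the optimum. This forces $\pi\to0$ and $e^\varepsilon\pi\to\infty$. In that regime (5) equals

$$(1+o(1))\,(\kappa-1)\left(\frac1{\kappa e^\varepsilon\pi}+\frac\pi2\right),$$

and minimizing over $\pi$ gives the claim. ∎

### C. Proof of Proposition 5

Let $g=\lceil\sqrt{\kappa e^\varepsilon}\rceil$. The public randomness is a unit-intensity Poisson process with independent uniform marks in $\{1,\dots,g\}$. The user finds the point minimizing $t/P(x)$ and sends its mark by $g$-ary randomized response. This is $\varepsilon$-private. Among points with the reported mark, the server minimizes $t/Q(x)$.

The user's point is $(X,SP(X))$, where $X\sim P$ and $S\sim\mathrm{Exp}(1)$ are independent. Given this point, the others form a Poisson process outside $G(SP)$.

Put $r=P(X)/Q(X)$. The number of points with the same mark that the server prefers is Poisson with mean at most $Sr/g$. So, given $X$ and a truthful report, the server returns $X$ with probability at least $1/(1+r/g)$. By concavity of $r\mapsto r/(1+r/g)$,

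$$M_{P,Q}\ge\frac{e^\varepsilon}{e^\varepsilon+g-1}\cdot\frac{\min(P,\kappa Q)}{1+\kappa/g}.$$

Both $(g-1)/e^\varepsilon$ and $\kappa/g$ are at most $\sqrt{\kappa/e^\varepsilon}$. ∎

### D. Proofs of Theorem 6 and Corollary 7

**Lemma 10.** *A seed for $P$ can be built together with three independent objects: a Poisson process $\Pi^0$ of intensity $\lambda$, a uniform point $\xi$ of $G(P)$, and a Bernoulli$(\theta)$ variable $B$. They satisfy $\Pi\subseteq\Pi^0\cup\{\xi\}$, and $\xi\in\Pi$ whenever $B=1$.*

*Proof.* Outside $G(P)$, use the points of $\Pi^0$. Inside, use nothing if $B=0$.

If $B=1$, we need $1+N'$ uniform points, where $\Pr[N'=j]\propto\lambda^j/(j+1)!$. The ratio of this law to Poisson$(\lambda)$ decreases in $j$, so $N'$ is stochastically smaller. Couple $N'$ below the number of points of $\Pi^0$ in $G(P)$, independently of their locations. Use $\xi$ and a random $N'$ of those points. ∎

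Apply the lemma independently to each user, and let $X_i\sim P_i$ be the first coordinate of $\xi_i$. Let $h(Q)$ count the seeds $\Pi_i$ that meet $G(\kappa Q)$. Let $h^0(Q)$ count the processes $\Pi_i^0$ that do.

If $\Pi_i$ meets $G(\kappa\hat Q)$, its decoded point lies in that region. If $\Pi_i^0$ also misses the region, that point must be $\xi_i$. So for every $Q\in\mathcal Q$,

$$\#\{i:Y_i=X_i\}\ge h(\hat Q)-h^0(\hat Q)\ge h(Q)-\max_{Q'}h^0(Q').$$

The points $\xi_i$ give $\mathbb Eh(Q)\ge\theta\sum_i(1-\Delta_\kappa(P_i,Q))$. Each $h^0(Q')$ is binomial with success probability at most $\lambda\kappa$. Therefore

$$\mathbb E\max_{Q'}h^0(Q')\le\log\sum_{Q'}\mathbb Ee^{h^0(Q')}\le\log K+(e-1)n\lambda\kappa .$$

Finally, $1-\theta\le e^{-\varepsilon}/(e^\lambda-1)\le e^{-\varepsilon}/\lambda$. Both $e^{-\varepsilon}/\lambda$ and $\lambda\kappa$ equal $\sqrt{\kappa/e^\varepsilon}$, which proves Theorem 6.

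For Corollary 7, replace input $i$ of the central algorithm by a fixed distribution. Let $W_i$ be the density of the absolutely continuous part of the resulting law of $Y_i'$. Privacy and independence of the users give

$$1-\mathrm{TV}\bigl(P_i,\mathrm{Law}(Y_i'\mid P_i)\bigr)\le\int\min(P_i,e^{\varepsilon'}W_i).$$

Pointwise,

$$\min(P_i,e^{\varepsilon'}W_i)\le\min(P_i,\kappa\bar P)+P_i\mathbf 1[\bar P<\alpha W_i].$$

The last term has expected integral $\bar P(\{\bar P<\alpha W_i\})\le\alpha$. Averaging over $i$ gives $\mathbb E\Delta_\kappa(P,\bar P)\le e_0+\alpha$. Now apply Theorem 6 with $Q=\bar P$. Its other two terms are each at most $\alpha$. ∎

### E. Proof of Theorem 8

*(i)* Let $N_D$ count the seed's points in a region $D$ with $|D|\le\kappa$. The seed's mean intensity is $\lambda$ outside $G(P)$ and $\lambda e^\varepsilon/Z$ inside. Thus

$$\mathbb E\bigl[N_D-\lambda|D|\bigm|P\bigr]=a\,|D\cap G(P)|,\qquad a=\frac{\lambda(e^\varepsilon-1)e^{-\lambda}}Z\ge\frac{1-e^{-\varepsilon}}{2e},$$

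where we used $\lambda=e^{-\varepsilon}\le1$ and $Z\le2$.

Given $P$, split $N_D-\lambda|D|$ into its independent parts outside and inside $G(P)$. The first is centered, with variance at most $\lambda\kappa$. By Lemma 10, the second is bounded in absolute value by $1+\mathrm{Poisson}(\lambda)$, whose second moment is at most $5$. So $(N_D-\lambda|D|)/a$ is unbiased for $\mathbb E|D\cap G(P)|$, with variance at most $(\lambda\kappa+5)/a^2\le150V$.

For each ordered pair $(Q,Q')$ in $\mathcal Q$, take $A=\{Q>Q'\}$ and $D=G(\kappa Q\mathbf 1_A)$. The mean being estimated is

$$m(Q,Q')=\mathbb E\int_A\min(P,\kappa Q).$$

With the stated number of users, median-of-means gives estimates $\hat m$ that are all accurate to $\alpha/2$, with probability at least $1-\beta$. Choose $\hat Q$ to minimize the score $\max_{Q'}|\hat m(Q,Q')-Q(A)|$.

Let $Q^*$ attain $\mathrm{opt}$. Whenever $Q\ge Q^*$ on $A$,

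$$\bar P(A)-\mathbb E\Delta_\kappa(P,Q^*)\le m(Q,Q')\le\bar P(A),$$

so $|m(Q,Q')-Q^*(A)|\le\mathrm{opt}$. This applies to every pair $(Q^*,Q')$. Hence the score of $Q^*$, and therefore of $\hat Q$, is at most $\mathrm{opt}+\alpha/2$. It also applies to the pair $(\hat Q,Q^*)$, for which

$$\mathrm{TV}(\hat Q,Q^*)=\hat Q(A)-Q^*(A)\le2\,\mathrm{opt}+\alpha .$$

The triangle inequality finishes part (i).

*(ii)* Put $k=\lfloor\kappa/4\rfloor$, $\ell=\lfloor\log_2K/k\rfloor$, $d=k\ell$ and $\tau=16\alpha\le1/2$. The domain is $[k]\times[\ell]\times\{\pm1\}$.

Given $v\in\{\pm1\}^{k\times\ell}$, a user draws a uniform $J\in[k]$ and then independent signs $s_1,\dots,s_\ell$ with means $\tau v_{J1},\dots,\tau v_{J\ell}$. Their distribution is uniform on $\{(J,l,s_l):l\in[\ell]\}$. The population distribution is

$$\bar P_v(j,l,b)=\frac{1+\tau b\,v_{jl}}{2d}.$$

Every user satisfies $P\le4k\bar P_v$ and $P\le2k\cdot\mathrm{Uniform}$. Moreover, $\mathrm{TV}(\bar P_v,\bar P_{v'})=\tau\,\mathrm{Ham}(v,v')/d$.

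Rounding a successful estimate to the nearest $\bar P_{v'}$ gives expected Hamming error at most $d(1/8+1/10)<d/4$. Let $\mathsf T_v$ be the law of the transcript, and let $v^{jl}$ be $v$ with one coordinate flipped. Assouad's lemma shows that the average of $\mathrm{TV}(\mathsf T_v,\mathsf T_{v^{jl}})$ over $v,j,l$ exceeds $1/2$. By Pinsker's and Jensen's inequalities,

$$\mathbb E_v\sum_{j,l}\mathrm{KL}(\mathsf T_v\|\mathsf T_{v^{jl}})>d/2 .\tag{6}$$

Fix $v$ and the history before some user. Let $W(y\mid J,s)$ be that user's message density, and let $M_v(y)=\mathbb E_vW$. Then $M_{v^{jl}}-M_v=\mathbb E_v[W\phi_{jl}]$, where

$$\phi_{jl}=\mathbf 1[J=j]\left(\frac{1-\tau v_{jl}s_l}{1+\tau v_{jl}s_l}-1\right).$$

These functions are centered and orthogonal. Their second moments equal $4\tau^2/((1-\tau^2)k)\le16\tau^2/(3k)$.

For fixed $y$, privacy puts $W$ in an interval $[w,e^\varepsilon w]$. Hence

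$$\mathrm{Var}_vW\le(e^\varepsilon w-M_v)(M_v-w)\le M_v^2\,\frac{(e^\varepsilon-1)^2}{4e^\varepsilon}.$$

Also $M_{v^{jl}}\ge M_v/3$, because $\tau\le1/2$. Using $\mathrm{KL}\le\chi^2$ and Bessel's inequality,

$$\sum_{j,l}\mathrm{KL}(M_v\|M_{v^{jl}})\le3\int\frac{\sum_{j,l}(M_{v^{jl}}-M_v)^2}{M_v}\le\frac{4\tau^2(e^\varepsilon-1)^2}{ke^\varepsilon}.$$

By the chain rule, the left side of (6) is at most $n$ times this bound. So

$$n>\frac{dk\,e^\varepsilon}{8\tau^2(e^\varepsilon-1)^2}.$$

Since $k\ge\kappa/8$ and $d\ge\frac12\log_2K$, part (ii) follows. ∎

### F. Proof of Theorem 9

Fix a round and its history, and drop the index $i$.

*Privacy.* The random branch releases $z$ with probability $\gamma\tilde Q(z)/T$. Let $z^-$ be $z$ without its last token. The other branch can release $z$ only if $P(z^-)\le32\kappa\tilde Q(z^-)$. Every next-token probability of $\tilde Q$ is at least $1/(T|\Sigma|)$, so this branch releases $z$ with probability at most $32\kappa T|\Sigma|\tilde Q(z)$.

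For every input, the probability of $z$ thus lies between $\gamma\tilde Q(z)/T$ and $(\gamma/T+32\kappa T|\Sigma|)\tilde Q(z)$. The ratio of these bounds is $e^\varepsilon$.

*Accuracy.* Consider the second branch, averaging over the user and the sample. Let $p$ be the probability that the threshold is crossed. Let $\omega(x)$ be the probability that $X=x$ with no crossing. Then $\omega\le\bar P$, and $\omega$ has mass $1-p$. We bound $g=\mathbb E\log(Q^*(z)/Q(z))$ from below by splitting into two events.

When there is no crossing, $\log y\ge2(1-y^{-1/2})$ gives

$$\sum_x\omega\log\frac\omega Q\ge H^2(\omega,Q)-p .$$

Since $\omega\le\bar P$, we also have $\sum_x\omega\log(Q^*/\omega)\ge-\Lambda_1(\bar P,Q^*)$. This event therefore contributes at least $H^2(\omega,Q)-p-\Lambda_1(\bar P,Q^*)$ to $g$.

When there is a crossing, $\tilde Q(z)\ge(1-1/T)^TQ(z)\ge Q(z)/4$ gives $P(z)>8\kappa Q(z)$. So

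$$\log\frac{Q^*(z)}{Q(z)}\ge\log8-\log_+\frac{P(z)}{\kappa Q^*(z)}.$$

Under $P$, the ratio $Q^*/P$ along the prefixes of $X$ is a supermartingale. The function $y\mapsto\log_+(1/(\kappa y))$ is convex and nonincreasing, so it turns this ratio into a submartingale. By optional stopping,

$$\mathbb E\Bigl[\log_+\frac{P(z)}{\kappa Q^*(z)}\Bigm|P\Bigr]\le\Lambda_\kappa(P,Q^*).$$

As $\log8>2$, this event contributes at least $2p-\mathbb E\Lambda_\kappa(P,Q^*)$. Adding the two contributions,

$$g\ge p+H^2(\omega,Q)-\Lambda_1(\bar P,Q^*)-\mathbb E\Lambda_\kappa(P,Q^*).\tag{7}$$

In the random branch, $\log(Q^*(z)/Q(z))\ge-L$. Taking expectations in the regret bound gives $(1-\gamma)\sum_i\mathbb Eg_i-\gamma Ln\le R$. With (7) and $\gamma\le1/2$,

$$\frac1n\sum_i\mathbb E\bigl[p_i+H^2(\omega_i,Q_i)\bigr]\le\rho .$$

Draw $X_i\sim P_i$ in both branches. Then $\Pr[Y_i\ne X_i]\le\gamma+\mathbb Ep_i$, which proves the first bound. Finally, $H^2(\bar P,\omega_i)\le\sum_x(\bar P-\omega_i)=p_i$. Hence $H^2(\bar P,Q_i)\le2p_i+2H^2(\omega_i,Q_i)$, which proves the second. ∎
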